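# Differentiability of the Value Function and Uniqueness of the Optimal Strategy in the Singular Dividend Problem under the Sparre Andersen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon dividend problem with unrestricted payments for a Sparre Andersen reserve. Tian, Bai and Guo characterized its value function as a constrained viscosity solution of an HJB variational inequality. We determine where it is a classical solution. The claim distribution is arbitrary, and the claim intensity is continuous and either positive or absolutely continuous. We show that the one-sided time derivatives of the value function are explicit multiples of the largest and the smallest survival probability among optimal strategies. At a state whose surplus is not a positive atom of the claim distribution, the value function is differentiable if and only if the optimal strategy is unique, and the equation then holds classically. The states of non-uniqueness lie on countably many Lipschitz surfaces. From any other state, the optimal strategy is a reflection that almost surely avoids these states. For atomless claims, the value function is $C^1$ for all admissible choices of the other data if and only if the claim tail is log-convex. We also prove the viscosity characterization without growth conditions.

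**Keywords:** Singular control, optimal dividend, HJB equation, classical solution, smooth fit, singular set.

**2020 Mathematics Subject Classification:** 49L25, 49N60, 91G05, 93E20.

## 1. Introduction

De Finetti [10] proposed to value an insurance company by the dividends it can pay before ruin. For the compound Poisson model, Gerber [11] proved that a band strategy is optimal. Azcue and Muler [2] treated this model with viscosity solutions and gave an example whose value function has a kink. Loeffen and Renaud [14] showed that a barrier is optimal for a spectrally negative Lévy reserve with a log-convex jump tail. For a Brownian reserve on a finite horizon, De Angelis and Ekström [9] obtained a classical solution of the HJB equation.

When claims arrive according to a renewal process, a constant barrier need not be optimal even for exponential claims (Albrecher and Hartinger [1]). Bai, Ma and Xing [4] gave a viscosity characterization for bounded dividend rates with investment, and Bai and Ma [3] constructed $\varepsilon$-optimal strategies in that model. Liu, Liu and Liu [13] obtained band strategies for bounded rates under additional conditions.

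The singular problem was studied by Tian, Bai and Guo [17]. Its value $V(s,x,w)$ depends on the time $s$, the surplus $x$ and the time $w$ since the last claim. For a continuous claim distribution and a continuous positive intensity, they showed that $V$ is a continuous constrained viscosity solution (Theorem 5.3). They also identified it with the upper envelope of the subsolutions lying between two explicit functions (Theorem 6.5). They left differentiability and the optimal strategy open.

The closest later work is that of Miao [15]. For claims with a density, it proves that an optimal payment plan up to the next claim exists. For exponential claims, it constructs an optimal barrier and proves that $V_x$ is continuous. For other claim laws with continuous nondecreasing hazard rate, it shows that barriers fail for some parameters.

We are not aware of a differentiability or uniqueness result for general claims in this model. The present paper goes beyond [17] and [15] in four respects. Throughout, the intensity is continuous and either positive or absolutely continuous.

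- The main result, Theorem 5.4, holds for every claim distribution. The optimal strategy is unique exactly where $V_s$ exists. Unless $x$ is a positive atom of the claim distribution, $V$ is then strictly differentiable in all three variables and solves the equation classically, with smooth fit. The remaining set $\Sigma$ lies on countably many Lipschitz surfaces. For each $(x,w)$, the optimal strategy is unique for all but countably many horizons.
- We identify the optimal strategy as a reflection, from every state outside $\Sigma$. For atomless claims this reflection is optimal from every state (Theorem 6.1).
- The exceptional set can have dimension two (Theorem 7.1). For atomless claims, it is empty for all choices of the other data exactly when the claim tail is log-convex (Theorem 7.2).
- For every claim distribution, $V$ lies above every subsolution and below every continuous supersolution, with no growth condition (Theorem 5.3). This contains the two theorems of [17] quoted above.

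The equivalence between differentiability and uniqueness is classical in the calculus of variations [7]. There it comes from uniqueness for a Hamiltonian system, which is not available here. We instead order the optimal strategies by a lattice argument in the manner of Topkis [18], and show that they coincide as soon as their survival probabilities do. We also use the reduction to jump epochs [8, 15] and envelope arguments of the kind in [16].

Section 2 describes the model. Sections 3 and 4 give the dynamic programming principle and the basic properties of $V$. Section 5 treats the HJB equation, Section 6 the optimal strategy, and Section 7 the size of $\Sigma$.

## 2. Model and Assumptions

The waiting times between claims are independent with hazard rate $\lambda$, called the intensity. The claim sizes $U_1,U_2,\dots$ are independent with distribution function $G$, and are independent of the waiting times. The following assumption is in force throughout.

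**Assumption 2.1.**

1. The premium rate $p$, the discount rate $c$ and the horizon $T$ are positive and finite. $G$ is any distribution on $[0,\infty)$.
2. The intensity $\lambda:[0,T]\to[0,\infty)$ is continuous, and it is either strictly positive or absolutely continuous.

This includes the assumptions of [17]. It also includes Erlang waiting times of order at least two, for which $\lambda(0)=0$.

As in [17], put
$$D=\{(s,x,w):0\le w\le s\le T,\ x\ge0\},\qquad \mathscr D=\operatorname{int}D,\qquad \mathscr D^*=D\cap\{s<T\}.$$
We extend $\lambda$ to $\mathbb R$ by its values at $0$ and $T$, and work on
$$E=(-\infty,T]\times[0,\infty)\times\mathbb R,\qquad E^*=E\cap\{s<T\}.$$
This does not change the problem on $D$. Derivatives at points of $\partial D$ refer to this extension.

For a state $P=(s,x,w)$ we write $\ell=T-s$, and $t$ denotes the time elapsed since $s$. Put $\Lambda=\max\lambda$, $\kappa=c+\Lambda$, $\gamma=\Lambda/\kappa<1$ and
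$$\bar F_w(t)=e^{-\int_0^t\lambda(w+r)dr},\qquad f_w(t)=\lambda(w+t)\bar F_w(t),\qquad a_w(t)=e^{-ct}\bar F_w(t).$$
Since $\lambda\le\gamma(c+\lambda)$,
$$\int_0^\infty a_w(t)\lambda(w+t)\,dt\le\gamma. \tag{2.1}$$

Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the claim times, with $\mathbb P(\sigma_1>t)=\bar F_w(t)$. Let $Q_t$ be the total claim amount and $W_t$ the time since the last claim, with $W_0=w$. Given the past at a stopping time, the probability of no claim in the next $t$ units of time is at least $e^{-\Lambda t}$.

A strategy $\pi$ is a nondecreasing right-continuous process $L$ with $L_{0-}=0$, adapted to the filtration of claim times and sizes. It corresponds to $L_{t+}$ in [17]. The surplus is $X_t=x+pt-Q_t-L_t$. The ruin time $\tau$ is the first $\sigma_n$ with $U_n>X_{\sigma_n-}$. We require $X_t\ge0$ for $t<\tau\wedge\ell$, and set $X_t=-\infty$ for $t\ge\tau$. Whatever remains at the horizon is paid out, so that
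$$J(P;\pi)=\mathbb E\Big[\int_{[0,\tau\wedge\ell)}e^{-ct}dL_t+e^{-c\ell}X_{\ell-}\mathbf 1_{\{\tau>\ell\}}\Big],\qquad V(P)=\sup_\pi J(P;\pi).$$
Two strategies are identified if their surplus processes are indistinguishable on $[0,\ell)$. We define
$$Z=V-x,\qquad \Sigma=\{P\in E^*:\text{there is more than one optimal strategy from }P\}.$$

## 3. Dynamic Programming Principle

Let $\Gamma(P)$ be the set of right-continuous paths $\xi:[0,\ell)\to[0,\infty)$ such that $\xi_0\le x$ and $\xi_t-pt$ is nonincreasing. We set $\xi_t=0$ for $t\ge\ell$, and write $R_t=(s+t,\xi_t,w+t)$. Helly's theorem gives the following compactness property:

**(H)** If $P_j\to P$ and $\xi^j\in\Gamma(P_j)$, then a subsequence converges a.e. and in $L^1(0,\infty)$ to an element of $\Gamma(P)$.

Put $P_0=P$, and $P_n=(s+\sigma_n,X_{\sigma_n-}-U_n,0)$ on $\{\sigma_n<\tau\wedge\ell\}$. In the filtration of a marked point process, an adapted right-continuous process is, between two jumps, a measurable function of time and of the history up to the earlier jump [6, Appendix A2]. A strategy therefore amounts to a choice, at each $\sigma_n$, of a path $\xi^n\in\Gamma(P_n)$ that the surplus follows until the next claim.

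Let $\mathcal U$ be the set of upper semicontinuous functions $z:E\to[0,p/c]$. For $z\in\mathcal U$ define
$$H_z(s,x)=\int_{[0,x]}[x-y+z(s,x-y,0)]\,G(dy),\qquad h_z(P)=p-(c+\lambda(w))x+\lambda(w)H_z(s,x),$$
$$I_z(P;\xi)=\int_0^\ell a_w(t)h_z(R_t)\,dt,\qquad \mathcal Tz(P)=\sup_{\xi\in\Gamma(P)}I_z(P;\xi).$$
We drop the subscript when $z=Z$, and write $A(P)$ for the set of maximizers of $I(P;\cdot)$. For claims with a density, the equation $Z=\mathcal TZ$ appears in [15, Proposition 3.2].

**Proposition 3.1.**

1. We have $Z\in\mathcal U$ and $Z=\mathcal TZ=\lim_n\mathcal T^n0$. The function $Z$ is nondecreasing in $x$.
2. $A(P)$ has a least element $\xi^-(P)$ and a greatest element $\xi^+(P)$. Both are Borel in $P$ and nondecreasing in $x$.
3. A strategy is optimal if and only if, almost surely, $\xi^n\in A(P_n)$ whenever $\sigma_n<\tau\wedge\ell$. The strategies $\pi^\pm$ given by $\xi^n=\xi^\pm(P_n)$ are optimal, and every optimal surplus satisfies $X^-\le X\le X^+$.

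**Proof.** By Fatou's lemma, $H_z$ and $I_z$ are upper semicontinuous. By (H), the supremum in $\mathcal Tz$ is attained and is upper semicontinuous. We have $\mathcal Tz\ge I_z(\cdot\,;0)\ge0$. Also $h_z\le(c+\lambda)p/c$, which gives $\mathcal Tz\le p/c$. By (2.1), $\mathcal T$ is a contraction of $\mathcal U$ in the supremum norm.

Let $z$ be its fixed point, and for now let $A(P)$ refer to $I_z$. Since $I_z$ does not depend on $x$ and $\Gamma(P)$ increases with $x$, the function $z$ is nondecreasing in $x$.

Let $x\le x'$, $\xi\in A(s,x,w)$ and $\xi'\in A(s,x',w)$. The paths $\xi\wedge\xi'$ and $\xi\vee\xi'$ are feasible from $x$ and $x'$ respectively. Their values of $I_z$ have the same sum as those of $\xi$ and $\xi'$, so both are maximizers. Hence $A(P)$ is a compact lattice. Its elements with the least and the greatest integral are its least and greatest elements, and they are nondecreasing in $x$.

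A Borel set with compact sections defines a Borel map into the space of compact sets [12, Theorem 28.8]. Applied to the graph of $A$, this shows that $\int_{t_1}^{t_2}\xi^+_t(P)dt=\max_{\xi\in A(P)}\int_{t_1}^{t_2}\xi_tdt$ is Borel. Thus $\xi^+$ is Borel, and so is $\xi^-$.

If the path $\xi$ is followed, the expected discounted dividends before the first claim are
$$\int_{[0,\ell)}a_w\,dL+a_w(\ell)\xi_{\ell-}=x+\int_0^\ell a_w(t)\big[p-(c+\lambda(w+t))\xi_t\big]dt.$$
Adding the expected discounted value of the function $x+z$ at $P_1$ gives $x+I_z(P;\xi)$. Iterate this identity. The remainder after $n$ claims is at most $(x+p\ell+p/c)\gamma^n$, so
$$x+z(P)-J(P;\pi)=\mathbb E\sum_{n\ge0}e^{-c\sigma_n}\mathbf 1_{\{\sigma_n<\tau\wedge\ell\}}\big[z(P_n)-I_z(P_n;\xi^n)\big].$$
All terms are nonnegative, and they vanish for $\pi^\pm$. This proves $z=Z$ and the optimality criterion. The bounds $X^-\le X\le X^+$ follow from (2) by induction over the claims. $\square$

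Concatenating paths gives, for $\xi\in\Gamma(P)$ and $0\le t<\ell$,
$$Z(P)\ge\int_0^ta_w(r)h(R_r)\,dr+a_w(t)Z(R_t),\quad\text{with equality if }\xi\in A(P). \tag{3.1}$$
In particular, a path in $A(P)$ stays in $A(P)$ if its tail after $t$ is replaced by any element of $A(R_t)$.

Let $S^\pm(P)=\mathbb P(\tau^\pm>\ell)$ be the survival probabilities of $\pi^\pm$. They are the largest and the smallest survival probability among optimal strategies. By Proposition 3.1(2) they are nondecreasing in $x$. Conditioning on the first claim gives
$$S^\pm(P)=\bar F_w(\ell)+\int_0^\ell f_w(t)\int_{[0,\xi^\pm_t]}S^\pm(s+t,\xi^\pm_t-y,0)\,G(dy)\,dt. \tag{3.2}$$

**Lemma 3.2.** A point $P\in E^*$ lies outside $\Sigma$ if and only if $S^-(P)=S^+(P)$. In that case $A(P)$ has one element.

**Proof.** If $P\notin\Sigma$, then $X^-=X^+$, so $S^-=S^+$. Also $\xi^-=\xi^+$, because with positive probability no claim occurs.

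Conversely, suppose $S^-=S^+$. If $\tau^-<\tau^+\wedge\ell$ and no further claim occurs, then $\pi^+$ survives and $\pi^-$ does not. Hence
$$e^{-\Lambda\ell}\,\mathbb P(\tau^-<\tau^+\wedge\ell)\le S^+-S^-=0.$$
So the two strategies almost surely end at the same time $\theta=\tau^\pm\wedge\ell$, and $L^-\ge L^+$ on $[0,\theta)$. Their discounted payoffs are
$$c\int_0^\theta e^{-ct}L^\pm_t\,dt+e^{-c\theta}\big(L^\pm_{\theta-}+X^\pm_{\ell-}\mathbf 1_{\{\tau^\pm>\ell\}}\big).$$
On survival, the last bracket does not depend on the strategy. On ruin, it is at least as large for $\pi^-$ as for $\pi^+$. The expected payoffs are equal and $c>0$, so $L^-=L^+$ on $[0,\theta)$. Proposition 3.1(3) now gives uniqueness. $\square$

## 4. Basic Properties of the Value Function

We first vary the horizon.

**Proposition 4.1.** If $s\le s'\le T$, then $0\le V(s,x,w)-V(s',x,w)\le p(s'-s)$. For $P\in E^*$ and every $s'\le T$,
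$$V(s',x,w)\ge V(P)+pe^{-c\ell}S^\pm(P)\,\frac{1-e^{\kappa(s'-s)}}{\kappa}. \tag{4.1}$$
In particular, $V$ is a convex function of $e^{\kappa s}$.

**Proof.** Put $\ell'=T-s'$. Suppose $\ell'>\ell$. Follow $\pi^\pm$, pay everything at $\ell$, and then pay out the premiums until the next claim or $\ell'$. This adds at least $pe^{-c\ell}S^\pm\int_0^{\ell'-\ell}e^{-\kappa t}dt$, which gives (4.1).

Suppose $\ell'<\ell$. Follow $\pi^\pm$ and pay everything at $\ell'$. On $\{\tau^\pm>\ell'\}$, the discounted payments of $\pi^\pm$ in $[\ell',\ell]$ are at most $e^{-c\ell'}X^\pm_{\ell'-}+p\int_{\ell'}^{\tau^\pm\wedge\ell}e^{-ct}dt$. So the loss is at most
$$p\int_{\ell'}^\ell e^{-ct}\,\mathbb P(\tau^\pm>t)\,dt.$$
This gives the Lipschitz bound. Since $\mathbb P(\tau^\pm>t)\le e^{\Lambda(\ell-t)}S^\pm$, it also gives (4.1).

Finally, (4.1) provides a supporting line in the variable $e^{\kappa s}$ at every $s<T$. $\square$

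It follows that $H$ is nonincreasing and $p$-Lipschitz in $s$. It is also nondecreasing in $x$.

We next vary $w$. Put $\bar F(u)=\exp(-\int_0^u\lambda)$ and $f=\lambda\bar F$ on $\mathbb R$. For $\xi\in A(P)$ put
$$k(t)=e^{-ct}\big[H(s+t,\xi_t)-\xi_t\big]\mathbf 1_{[0,\ell)}(t).$$
Then, for every $u\in\mathbb R$,
$$\bar F(u)\,I(s,x,u;\xi)=\int_0^\ell e^{-ct}\bar F(u+t)(p-c\xi_t)\,dt+\int f(u+t)k(t)\,dt. \tag{4.2}$$

**Proposition 4.2.** For $\xi\in A(P)$, the function $u\mapsto I(s,x,u;\xi)$ is $C^1$. Its derivative is bounded uniformly in $\xi$ and in bounded $(P,u)$. The function $V$ is locally Lipschitz on $E$.

**Proof.** Only the last term of (4.2) needs attention. If $\lambda$ is absolutely continuous, its derivative is
$$\int f'(u+t)k(t)\,dt, \tag{4.3}$$
which has the required properties.

Suppose instead that $\lambda\ge\lambda_0>0$. We show that optimality forces $k$ to have bounded variation. For $0<\varepsilon<1$, the path $\tilde\xi_t=\max\{\xi_t,\xi_{(t-\varepsilon)^+}\}$, $t<\ell$, lies in $\Gamma(P)$. With $L_t=x+pt-\xi_t$ we have $\tilde\xi_t-\xi_t\le L_t-L_{(t-\varepsilon)^+}$. Hence $\int_0^\ell(\tilde\xi-\xi)\,dt\le\varepsilon(x+p\ell)$. From $I(P;\tilde\xi)\le I(P;\xi)$ we obtain
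$$\lambda_0e^{-\kappa\ell}\int_0^\ell\big[H(s+t,\tilde\xi_t)-H(s+t,\xi_t)\big]dt\le\kappa\varepsilon(x+p\ell).$$

Put $n(t)=H(s+t,\xi_t)\mathbf 1_{[0,\ell)}(t)$. For $\varepsilon\le t<\ell$, the difference $n(t-\varepsilon)-n(t)$ is at most $p\varepsilon$ plus the last integrand. As $n$ is bounded,
$$\int_{\mathbb R}\big(n(t-\varepsilon)-n(t)\big)^+dt\le C\varepsilon,$$
with $C$ locally bounded in $P$. The difference has integral zero, so its $L^1$ norm is at most $2C\varepsilon$. Thus the distributional derivative of $n$ is a measure of mass at most $2C$.

The variation of $\xi$ is also bounded. So $k'$ is a measure on $[0,\ell]$ whose mass is locally bounded in $P$. The last term of (4.2) equals $\int\bar F(u+t)k'(dt)$, and its derivative is
$$-\int f(u+t)\,k'(dt). \tag{4.4}$$
This proves the first assertion.

Since $Z(s,x,u)\ge I(s,x,u;\xi)$, with equality at $u=w$, the function $V$ is locally Lipschitz in $w$. Paying nothing for a time $t$ gives
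$$V(s,x,w)\le V(s,x+pt,w)\le e^{\kappa t}V(s-t,x,w-t).$$
So the Lipschitz bounds in $s$ and $w$ give one in $x$. $\square$

Put $v(s)=V(s,0,0)$, which is positive for $s<T$. Then
$$H(s,x)=v(s)G(x)+\int\big[V(s,(x-y)^+,0)-v(s)\big]G(dy), \tag{4.5}$$
and the last integral is continuous in $(s,x)$.

**Lemma 4.3.** Let $P_j\to P\in E^*$ and $\xi^j\in A(P_j)$. Along a subsequence, $\xi^j\to\xi\in A(P)$ a.e. and in $L^1$, and $G(\xi^j_t)\to G(\xi_t)$ for a.e. $t<\ell$ with $\lambda(w+t)>0$.

**Proof.** Take $\xi$ from (H). By (4.5),
$$Z(P_j)=I(P;\xi)+\int_0^\ell a_w(t)\lambda(w+t)v(s+t)\big[G(\xi^j_t)-G(\xi_t)\big]dt+o(1).$$
The positive part of the bracket tends to zero a.e., because $G$ is upper semicontinuous. But $Z(P_j)\to Z(P)\ge I(P;\xi)$. Hence $\xi\in A(P)$, and the weighted integral of the negative part also tends to zero. Pass to a further subsequence. $\square$

**Theorem 4.4.** On $E^*$, the function $S^+$ is upper semicontinuous and $S^-$ is lower semicontinuous. The left and right derivatives of $V$ in $s$ are
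$$\partial_s^-V(P)=-pe^{-c(T-s)}S^+(P),\qquad \partial_s^+V(P)=-pe^{-c(T-s)}S^-(P). \tag{4.6}$$
Consequently, with either sign,
$$V(s,x,w)=x+p\int_s^Te^{-c(T-r)}S^\pm(r,x,w)\,dr. \tag{4.7}$$

**Proof.** Fix $\ell_0>0$. Let $d\in[0,1]$ be the supremum of $\big(\limsup_{P'\to P}S^+(P')-S^+(P)\big)^+$ over all $P$ with $0<T-s\le\ell_0$. For such a $P$, choose $P_j\to P$ attaining the upper limit, and apply Lemma 4.3 to $\xi^j=\xi^+(P_j)$.

For a.e. $t<\ell$ with $f_w(t)>0$, we have $\mathbf 1_{\{y\le\xi^j_t\}}\to\mathbf 1_{\{y\le\xi_t\}}$ for $G$-a.e. $y$. Indeed, if $\xi_t$ is an atom, then $G(\xi_t^j)\to G(\xi_t)$ forces $\xi^j_t\ge\xi_t$ for large $j$. Fatou's lemma in (3.2) gives
$$\lim_jS^+(P_j)\le\bar F_w(\ell)+\int_0^\ell f_w(t)\int_{[0,\xi_t]}\big[S^+(s+t,\xi_t-y,0)+d\big]G(dy)\,dt.$$
Since $\xi\le\xi^+(P)$ and $S^+$ is nondecreasing in $x$, the right side is at most $S^+(P)+(1-e^{-\Lambda\ell_0})d$. Hence $d\le(1-e^{-\Lambda\ell_0})d$, so $d=0$. The proof for $S^-$ is the same, with lower limits and $\xi\ge\xi^-(P)$.

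By (4.1),
$$\partial_s^-V\le-pe^{-c\ell}S^+\le-pe^{-c\ell}S^-\le\partial_s^+V.$$
By convexity in $e^{\kappa s}$, the four terms agree except at countably many $s$. Moreover $\partial^-_sV$ and $\partial_s^+V$ are the left and right limits of their common value. The semicontinuity of $S^\pm$ therefore turns the two outer inequalities into equalities. Integration gives (4.7). $\square$

We call $V$ *strictly differentiable* at $P$ if
$$V(P')-V(P'')=\nabla V(P)\cdot(P'-P'')+o(|P'-P''|)\quad\text{as }P',P''\to P\text{ in }E.$$
A *strict partial derivative* is defined in the same way, with $P'-P''$ parallel to one axis. The existence of all three strict partial derivatives implies strict differentiability. A function that is strictly differentiable at every point is $C^1$.

**Proposition 4.5.** At every $P\in E^*\setminus\Sigma$, the function $V$ has strict partial derivatives in $s$ and $w$.

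**Proof.** By Lemma 3.2 and Theorem 4.4, the functions $S^\pm$ are continuous at $P$. The assertion for $s$ follows from (4.7).

Write $A(P)=\{\xi\}$. Let $P_j\to P$, $\xi^j\in A(P_j)$ and $u_j\to w$. We claim that
$$\partial_uI(s_j,x_j,u_j;\xi^j)\to\partial_uI(s,x,w;\xi). \tag{4.8}$$
It suffices to prove this along the subsequences given by Lemma 4.3, and only the last term of (4.2) needs attention. By (4.5), $k_j\to k$ boundedly a.e. on $O=\{t:f(w+t)>0\}$.

In case (4.3), $f'(u_j+\cdot)\to f'(w+\cdot)$ in $L^1_{\rm loc}$, and the limit vanishes a.e. outside $O$. In case (4.4), $O=\mathbb R$. The measures $k_j'$ have bounded masses and supports, so they converge weakly to $k'$. Also $f(u_j+\cdot)\to f(w+\cdot)$ locally uniformly. In both cases (4.8) follows.

Now let $P'$ and $P''$ differ only in $w$, and take $\xi'\in A(P')$ and $\xi''\in A(P'')$. Then
$$I(P'';\xi')-I(P';\xi')\le Z(P'')-Z(P')\le I(P'';\xi'')-I(P';\xi'').$$
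The mean value theorem and (4.8) finish the proof. $\square$

## 5. The Hamilton–Jacobi–Bellman Equation

Put $\nu=(1,p,1)$ and
$$\mathscr L[u,\varphi](P)=\nu\cdot\nabla\varphi(P)-(c+\lambda(w))u(P)+\lambda(w)\int_{[0,x]}u(s,x-y,0)\,G(dy).$$
With $\mathscr L[\varphi]=\mathscr L[\varphi,\varphi]$, the equation of [17] is
$$\max\{1-V_x,\ \mathscr L[V]\}=0,\qquad V(T,x,w)=x. \tag{5.1}$$

Define
$$b=(c+\lambda)Z-h,\qquad \mathcal C=\{P\in E^*:Z(s,y,w)<Z(P)\text{ for all }0\le y<x\}.$$
Where $V$ is differentiable, $\mathscr L[V]=\nu\cdot\nabla Z-b$. By (4.5), $b$ is lower semicontinuous, and $b(P+t\nu)\to b(P)$ as $t\downarrow0$. If $x$ is not a positive atom of $G$, then $b$ is continuous at $P$.

The set $\mathcal C$ contains all points of $E^*$ with $x=0$. By (3.1), $P\in\mathcal C$ if and only if every $\xi\in A(P)$ has $\xi_0=x$. Thus $\mathcal C$ is the set where no lump sum is optimal.

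**Lemma 5.1.** Let $P\in E^*$, $\xi\in A(P)$ and $0\le t<\ell$. Then
$$Z(R_t)=Z(P)+\int_0^tb(R_r)\,dr,\qquad Z(P+t\nu)\le Z(P)+\int_0^tb(P+r\nu)\,dr. \tag{5.2}$$
If $P\in\mathcal C$, then
$$Z(P+t\nu)=Z(P)+tb(P)+o(t)\qquad(t\downarrow0). \tag{5.3}$$

**Proof.** Solve the equality in (3.1) for $Z(R_t)$ and differentiate. This gives the first formula. By the inequality in (3.1), the Lipschitz function $a_w(t)Z(P+t\nu)+\int_0^ta_w(r)h(P+r\nu)dr$ is nonincreasing. This gives the second.

If $P\in\mathcal C$, then $R_r\to P$ as $r\downarrow0$. Hence $Z(P+t\nu)\ge Z(R_t)\ge Z(P)+tb(P)-o(t)$, by lower semicontinuity of $b$. The reverse bound follows from (5.2). $\square$

We use the second formulation of viscosity solutions in [17].

**Definition 5.2.** An upper semicontinuous $u:D\to\mathbb R$ with $u(T,x,w)\le x$ is a *subsolution* if $\max\{1-\varphi_x,\mathscr L[u,\varphi]\}\ge0$ at every local maximum of $u-\varphi$ in $\mathscr D^*$, for every $\varphi\in C^1$. A lower semicontinuous $u$ with $u(T,x,w)\ge x$ is a *supersolution* if the reverse inequality holds at every local minimum in $\mathscr D$. A *constrained viscosity solution* is a function that is both.

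**Theorem 5.3.** $V$ is a constrained viscosity solution of (5.1). Every subsolution $\underline u$ and every continuous supersolution $\overline u$ satisfy $\underline u\le V\le\overline u$ on $D$.

**Proof.** *$V$ is a solution.* At an interior minimum of $V-\varphi$, monotonicity of $Z$ gives $\varphi_x\ge1$, and (5.2) gives $\mathscr L[V,\varphi]\le0$. At a maximum $P\in\mathscr D^*$ with $\varphi_x(P)>1$, we have $Z(s,y,w)<Z(P)$ for all $y\in[0,x)$ near $x$. So $P\in\mathcal C$, and (5.3) gives $\mathscr L[V,\varphi](P)\ge0$.

*Subsolutions.* Let $V^\varepsilon(P)=\int V(P+Y)\rho_\varepsilon(Y)dY$, where the mollifier $\rho_\varepsilon$ is supported in $\{|Y|<\varepsilon,\ Y_1<0,\ Y_2>0\}$. Almost everywhere on $E$ we have $V_x\ge1$ and $\nu\cdot\nabla V\le(c+\lambda)V-\lambda H$. A shift by $Y$ can only increase $H$. Therefore
$$V^\varepsilon\ge x,\qquad V^\varepsilon_x\ge1,\qquad \mathscr L[V^\varepsilon]\le o(1)\quad\text{locally uniformly as }\varepsilon\to0.$$

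Since $\underline u$ is bounded above on compact sets, there is $\chi\in C^1(\mathbb R)$ with $\chi>0$, $\chi'>0$ and $\underline u^+(P)=o(\chi(x-ps))$ as $x\to\infty$ in $D$. The function $\chi(x-ps)$ satisfies $\mathscr L[\chi]\le-c\chi(-pT)$ on $D$.

Suppose $\underline u>V$ somewhere. Fix a small $\delta>0$ and put $\varphi=V^\varepsilon+\delta\chi(x-ps)$. For all small $\varepsilon$, the function $\underline u-\varphi$ has a positive maximum $M$. It is attained in a compact set independent of $\varepsilon$, at a point with $s<T$. At that point $\varphi_x>1$ and
$$\mathscr L[\underline u,\varphi]\le\mathscr L[\varphi+M]\le o(1)-c\delta\chi(-pT)<0.$$
This contradicts the definition of a subsolution.

*Supersolutions.* We use the following standard fact. Let $u$ be continuous on an open set, let $d$ be a fixed vector, and suppose $d\cdot\nabla\varphi\le\beta$ at every local minimum of $u-\varphi$. Then $u(P+td)-u(P)\le\int_0^t\beta(P+rd)dr$ along segments in that set. For continuous $\beta$ see [5, Section II.5.5]. The fact extends to locally bounded upper semicontinuous $\beta$ by approximation from above.

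Taking $d=(0,-1,0)$ shows that $\bar z=\overline u-x$ is nondecreasing in $x$. Fix $B>0$, and put $K=D\cap\{x\le B+ps\}$ and $M=\max_K(V-\overline u)^+$. In the interior of $K$ the fact applies with $d=\nu$ and
$$\beta=(c+\lambda)\overline u-\lambda\,[H(s,x-)-M].$$
Along a ray in direction $\nu$ we have $H(s,x-)=H(s,x)$ a.e. Hence
$$a_w(t)\bar z(P+t\nu)+\int_0^ta_w(r)\,(h-\lambda M)(P+r\nu)\,dr$$
is nonincreasing along such segments, and by continuity up to their endpoints.

Take $P\in\operatorname{int}K$ and $\xi\in A(P)$. With $t_i=i\ell/j$, put $\xi^j_t=\xi_{t_i}+p(t-t_i)$ on $[t_i,t_{i+1})$. This path consists of segments in direction $\nu$ and downward jumps. Therefore $\bar z(P)\ge I(P;\xi^j)-\gamma M$. Since $\xi^j\ge\xi$ and $\xi^j\to\xi$ a.e., we obtain $\bar z(P)\ge Z(P)-\gamma M$. By continuity $M\le\gamma M$, so $M=0$. $\square$

We now prove the main result. Closure and interior are taken relative to $E^*$.

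**Theorem 5.4.** Under Assumption 2.1, let $P=(s,x,w)\in E^*$.

1. The optimal strategy from $P$ is unique if and only if $V_s(P)$ exists. In that case $V_s(P)=-pe^{-c(T-s)}\,\mathbb P(\tau>T-s)$, where $\tau$ is its ruin time.
2. Suppose $x$ is not a positive atom of $G$. Then the optimal strategy from $P$ is unique if and only if $V$ is differentiable at $P$. In that case $V$ is strictly differentiable at $P$, and (5.1) holds there classically. Moreover,
$$\mathscr L[V](P)=0\ \text{ if }P\in\overline{\mathcal C},\qquad V_x(P)=1\ \text{ if }P\notin\operatorname{int}\mathcal C.$$
3. $\Sigma$ is contained in a countable union of graphs $\{s=g_i(x,w)\}$ of Lipschitz functions. In particular, it has Hausdorff dimension at most two, and for each $(x,w)$ it contains only countably many points $(s,x,w)$.

**Proof.** Part (1) follows from Lemma 3.2 and (4.6).

(2) Differentiability implies uniqueness by (1). For the converse, denote the given point by $P^0=(s^0,x^0,w^0)\notin\Sigma$. By Proposition 4.5, it remains to find a strict partial derivative in $x$. Put
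$$\mathbf e=(1,0,1),\qquad q=(Z_s+Z_w)(P^0),\qquad m=\frac{b(P^0)-q}{p}.$$
For each $\varepsilon>0$ there is a box $N=\{P\in E:|P-P^0|_\infty\le\rho\}\subset E^*$ on which
$$|b-b(P^0)|\le\varepsilon,\qquad |Z(P+t\mathbf e)-Z(P)-qt|\le\varepsilon t\quad(P,\,P+t\mathbf e\in N,\ t\ge0). \tag{5.4}$$
If $x^0>0$, we take $\rho<x^0$.

Note that $P+t\nu=(s,x+pt,w)+t\mathbf e$. So Lemma 5.1 and (5.4) give, at interior points of $N$ where $Z_x$ exists,
$$0\le Z_x\le m+\frac{2\varepsilon}p,\qquad\text{and}\qquad Z_x\ge m-\frac{2\varepsilon}p\ \text{ on }\mathcal C. \tag{5.5}$$
Recall that $Z$ is locally Lipschitz on every line parallel to the $x$-axis. Since $\varepsilon$ is arbitrary, $m\ge0$. If $m=0$, then $Z$ has strict partial derivative $0$ in $x$. In that case $V_x(P^0)=1$ and $\mathscr L[V](P^0)=0$, as required.

Let $m>0$. Fix $\varepsilon<pm/2$ and the corresponding $\rho$, and put $\delta=\rho/(2+2p)$. We claim that if $|P-P^0|_\infty<\rho/2$, then every $\xi\in A(P)$ is of one of two types:

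- **(a)** $\xi_t\ge x$ for all $t\in[0,\delta]$;
- **(b)** $x^0>0$ and $\xi_0\le x^0-\rho$.

Suppose (b) fails. By right-continuity, $t^*=\inf\{t:R_t\notin N\}\wedge\delta$ is positive. For $0<t\le t^*$, (5.2) and (5.4) give
$$Z(R_t)\ge Z(P)+(b(P^0)-\varepsilon)t>Z(P)+(q+\varepsilon)t\ge Z(P+t\mathbf e).$$
Since $Z$ is nondecreasing in the surplus, $\xi_t>x$. In particular $R_{t^*}$ is interior to $N$, which forces $t^*=\delta$. Thus (a) holds, and the claim is proved.

Let $\xi^0$ be the only element of $A(P^0)$. If points with a path of type (a) accumulate at $P^0$, then Lemma 4.3 gives $\xi^0_0=x^0$.

At a point with a path of type (b) we have
$$Z(s,x,w)=Z(s,x^0-\rho,w). \tag{5.6}$$
If such points accumulate at $P^0$, then (5.6) holds at $P^0$. Then $A(s^0,x^0-\rho,w^0)\subset A(P^0)$, so $\xi_0^0\le x^0-\rho$.

The two conclusions are incompatible. Hence all optimal paths from points near $P^0$ have the same type.

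- If the type is (a), then $P^0\in\operatorname{int}\mathcal C$. Applying (5.5) with arbitrarily small $\varepsilon$ gives the strict partial derivative $Z_x(P^0)=m$. Thus $V_x(P^0)>1$ and $\mathscr L[V](P^0)=0$.
- If the type is (b), then (5.6) holds near $P^0$. So $P^0\notin\overline{\mathcal C}$, and $Z_x=0$ near $P^0$. Thus $V_x(P^0)=1$ and $\mathscr L[V](P^0)=-pm<0$.

This proves (2).

(3) We adapt the usual argument for the singular set of a convex function [7, Chapter 4]. Regard $V$ as a function of $\zeta=e^{\kappa s}$ and $y=(x,w)$. At each point of $\Sigma$, its subdifferential in $\zeta$ contains an interval $[q-\delta,q+\delta]$ with rational $q$ and rational $\delta>0$.

Let $(\zeta,y)$ and $(\zeta',y')$ be two points with the same $(q,\delta)$. Suppose they lie in a compact box on which $V$ has Lipschitz constant $C$. Adding the two subgradient inequalities gives
$$2\delta|\zeta-\zeta'|\le V(\zeta',y)-V(\zeta,y)+V(\zeta,y')-V(\zeta',y')\le2C|y-y'|.$$
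So these points lie on a Lipschitz graph. Countably many choices of $q$, $\delta$ and the box cover $\Sigma$. $\square$

**Remark 5.5.** Under the assumptions of [17], $G$ has no positive atoms. Then $\Sigma$ is exactly the set of points of $E^*$ where $V$ is not differentiable. Outside $\Sigma$, both equalities in (2) hold on the free boundary $\partial\mathcal C$, which is the smooth-fit property. Also outside $\Sigma$, the state constraint becomes the boundary condition $\mathscr L[V](s,0,w)=0$.

## 6. The Optimal Strategy

We show that the company should pay the least dividends that keep its state in $\mathcal C$. We say that $\xi\in\Gamma(P)$ *stays in* $\mathcal C$ if $R_t\in\mathcal C$ for all $t\in[0,\ell)$.

**Theorem 6.1.** Let $P\in E^*$.

1. If $(s,x,w)\in\mathcal C$ and $s'<s$, then $(s',x,w)\in\mathcal C$.
2. Among the paths in $\Gamma(P)$ that stay in $\mathcal C$ there is a greatest one, $\hat\xi(P)$. It belongs to $A(P)$.
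3. If $P\notin\Sigma$, the unique optimal strategy is given almost surely by $\xi^n=\hat\xi(P_n)$. Almost surely, $(s+t,X_t,W_t)\notin\Sigma$ for all $t<\tau\wedge\ell$.
4. If $G$ has no atoms, the same rule is optimal from every $P\in E^*$.

**Proof.** (1) By (4.7) and the monotonicity of $S^+$ in $x$, the difference $Z(s,x,w)-Z(s,y,w)$ is nonincreasing in $s$ whenever $y<x$.

(2) The path $\xi^-(P)$ stays in $\mathcal C$. Otherwise we could replace its tail by an optimal path that starts lower.

Let $\hat\xi$ be the pointwise supremum of all paths that stay in $\mathcal C$. A supremum of nonincreasing right-continuous functions is again nonincreasing and right-continuous, so $\hat\xi\in\Gamma(P)$. If $0\le y<\hat\xi_t$, one of these paths has $y<\xi_t\le\hat\xi_t$. Then $Z(s+t,y,w+t)<Z(R_t)\le Z(\hat R_t)$. Hence $\hat\xi$ stays in $\mathcal C$.

Fix $t<\ell$ and put $\xi'=\xi^-(\hat R_{t-})$, where $\hat R_{0-}=P$. Following $\hat\xi$ before $t$ and $\xi'$ afterwards gives a path that stays in $\mathcal C$. Thus $\hat\xi_{t+r}\ge\xi'_r$ for all $r\ge0$. Taking $r=0$ gives
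$$Z(\hat R_{t-})=Z(s+t,\xi'_0,w+t)\le Z(\hat R_t)\le Z(\hat R_{t-}).$$
Hence $t\mapsto Z(\hat R_t)$ is continuous and starts at $Z(P)$. Since $\hat R_t\in\mathcal C$, we also have $\xi'_0=\hat\xi_t$.

Now apply (5.2) to $\xi'$ and use the lower semicontinuity of $b$. This shows that the lower right Dini derivative of $Z(\hat R_t)$ is at least $b(\hat R_t)$ at every $t$. So that of the continuous function $u(t)=a_w(t)Z(\hat R_t)$ is at least the bounded function $-a_w(t)h(\hat R_t)$. Then $u(t)+Ct$ is nondecreasing for some $C$, and
$$-Z(P)=u(\ell-)-u(0)\ge\int_0^\ell u'(t)\,dt\ge-I(P;\hat\xi).$$
Thus $\hat\xi\in A(P)$.

(3) If $P\notin\Sigma$, then $A(P)=\{\hat\xi(P)\}$. Subtracting the two equations (3.2) gives
$$0=\int_0^\ell f_w(t)\int_{[0,\hat\xi_t]}(S^+-S^-)(s+t,\hat\xi_t-y,0)\,G(dy)\,dt.$$
So $P_1\notin\Sigma$ almost surely on the event where it is defined.

For $t<\ell$, the set $A(\hat R_t)$ consists of the tail of $\hat\xi$ alone. Hence $\bar F_w(t)(S^+-S^-)(\hat R_t)$ equals the part of the last integral over $(t,\ell)$, which is zero. So $\hat R_t\notin\Sigma$. Induction over the claims proves (3).

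(4) Almost every level set of a Lipschitz function on a bounded interval is finite, by Banach's indicatrix theorem. By Theorem 5.4(3), the set $\{y:(r,y,0)\in\Sigma\}$ is therefore countable for a.e. $r$. The first claim time has a density on $[0,\ell)$, and $G$ has no atoms. So after following $\hat\xi(P)$ we have $P_1\notin\Sigma$ almost surely. Continuing with $\pi^+$ is optimal by Proposition 3.1, and by (3) it agrees almost surely with the stated rule. $\square$

## 7. The Size of the Singular Set

We first show that the dimension bound in Theorem 5.4 is attained. The next theorem covers, for example, lognormal claims and gamma claims of shape greater than one, with any intensity allowed in [17].

**Theorem 7.1.** Suppose $G(y)=o(y)$ as $y\downarrow0$ and $\lambda\not\equiv0$. For fixed $c$ and $T$ and all sufficiently large $p$, the set $\Sigma\cap\mathscr D$ has positive two-dimensional Hausdorff measure.

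**Proof.** Here $h(s,0,w)=p$, so $I(P;0)=p\int_0^\ell a_w\,dt$. The set $\Omega=\{P\in E:Z(P)>I(P;0)\}$ is open in $E$.

Choose $0<w_0<s_0<T$ with $\bar F_{w_0}(\ell_0)<1$, where $\ell_0=T-s_0$. Starting from $(s_0,0,w_0)$, pay nothing until time $\delta$ and then pay at rate $p$. This strategy survives on $\{\sigma_1>\delta,\ Q_{\ell_0}\le p\delta\}$. For small $\delta$ it follows that
$$\liminf_{p\to\infty}\frac{Z(s_0,0,w_0)}p\ge\bar F_{w_0}(\delta)\int_\delta^{\ell_0}e^{-ct}dt>\int_0^{\ell_0}a_{w_0}(t)\,dt.$$
Fix a large $p$. Then $(s_0,x,w)\in\Omega$ for all $x\ge0$ and all $w$ in some open interval $O\subset(0,s_0)$.

Choose $\varepsilon>0$ such that $\Lambda(y+p/c)G(y)\le cy$ for $y\le2\varepsilon$. Then $h(s,y,w)\le p$ for such $y$. So every optimal path from a point of $\Omega$ exceeds $2\varepsilon$ at some time. Paths rise at rate at most $p$. If $x<\varepsilon$, this requires $\ell\ge\varepsilon/p$ and $\int\xi\,dt\ge\varepsilon^2/p$.

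For $(x,w)\in(0,\varepsilon)\times O$ put
$$s^*=\sup\{s:(s,x,w)\in\Omega\}\in(s_0,T-\varepsilon/p].$$
The point $P^*=(s^*,x,w)\in\mathscr D$ is not in $\Omega$, so $0\in A(P^*)$. By Lemma 4.3, $A(P^*)$ also contains a path with $\int\xi\,dt\ge\varepsilon^2/p$. Thus $P^*\in\Sigma$. Hence the projection of $\Sigma\cap\mathscr D$ onto the $(x,w)$-plane contains a rectangle. $\square$

We now find the atomless claim laws for which singularities never occur. Put $\bar G=1-G$. Condition (a) below is the tail condition used by Loeffen and Renaud [14] for Lévy reserves. The layer decomposition in Step 2 is the one used for exponential claims in [15, Lemma 4.3].

**Theorem 7.2.** Suppose $G$ has no atoms. The following are equivalent.

- **(a)** $\bar G$ is positive and log-convex on $[0,\infty)$.
- **(b)** For all $p,c,T,\lambda$ satisfying Assumption 2.1, $\Sigma$ is empty and $V\in C^1(E^*)$ is a classical solution of (5.1).
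- **(c)** For all $p,c,T,\lambda$ satisfying Assumption 2.1, $V$ is differentiable on $\mathscr D$.

**Proof.** Clearly (b) implies (c).

*(a) implies (b).* Under (a), $G$ has a density $g$ such that $g/\bar G$ is positive and nonincreasing on $(0,\infty)$. Consider functions $z\in\mathcal U$ of the form
$$z(s,x,0)=\alpha(s)+\int_0^x\phi(s,y)\,dy,$$
where $\alpha$ and $\phi$ are nonnegative and nonincreasing in each variable. Then $H_z(s,x)-x=\int_0^x\psi(s,y)dy$, where
$$\psi(s,x)=\alpha(s)g(x)-\bar G(x)+\int_0^x\phi(s,y)g(x-y)\,dy,\qquad x>0.$$
The function $\psi$ is nonincreasing in $s$. Call $z$ *good* if it has this form and $\phi\le\gamma\psi^+$.

*Step 1. If $z$ is good, then $\psi^+$ is nonincreasing in $x$, and strictly decreasing where it is positive.*

Fix $s$ and $0<x<x'$, and put $\varrho=\bar G(x')/\bar G(x)<1$. Log-convexity gives $g(x'-y)\le\varrho g(x-y)$ for $0\le y<x$. Since $\phi$ is nonincreasing,
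$$\psi(x')-\phi(x)=\alpha g(x')-(1+\phi(x))\bar G(x')+\int_0^{x'}[\phi(y)-\phi(x)]g(x'-y)\,dy\le\varrho\,[\psi(x)-\phi(x)].$$
Hence $\psi(x')\le[\varrho+(1-\varrho)\gamma]\,\psi^+(x)$, and the factor is less than one.

*Step 2. If $z$ is good, then $I_z(P;\cdot)$ has exactly one maximizer.*

For $\xi\in\Gamma(P)$ and $-p\ell<y<x$, put $t_y=(-y/p)^+$ and $\theta(y)=\inf\{t:\xi_t\le y+pt\}\in[t_y,\ell]$. By Fubini's theorem,
$$I_z(P;\xi)=p\int_0^\ell a_w\,dt+\int_{-p\ell}^xK(y,\theta(y))\,dy, \tag{7.1}$$
where
$$K(y,\theta)=\int_{t_y}^\theta a_w(t)\big[\lambda(w+t)\psi(s+t,y+pt)-c\big]dt.$$
The function $\psi^+(s+t,y+pt)$ is nonincreasing in $t$, and the integrand is negative once it vanishes. So replacing $\psi$ by $\psi^+$ changes neither the maximum of $K(y,\cdot)$ on $[t_y,\ell]$ nor its maximizers.

Let $y<y'$ have maximizers $\theta$ and $\theta'$, and suppose $\theta<\theta'$. Both times are feasible for both $y$ and $y'$, so
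$$\int_\theta^{\theta'}a_w\big[\lambda\psi^+(s+t,y'+pt)-c\big]dt\ge0\ge\int_\theta^{\theta'}a_w\big[\lambda\psi^+(s+t,y+pt)-c\big]dt.$$
The first inequality makes $\lambda\psi^+(s+t,y'+pt)$ positive on a set of positive measure. By Step 1, the right integral is then strictly larger than the left one, which is a contradiction.

Hence $\theta'\le\theta$. So the maximizer is unique except for countably many $y$, and any selection $\theta^*$ is nonincreasing. Let $\xi_t$ be the Lebesgue measure of $\{y\in(-pt,x):\theta^*(y)>t\}$. This path is feasible and has $\theta=\theta^*$ a.e. By (7.1), it is the only maximizer.

*Step 3. $Z$ is good.*

If $z$ is good, then (7.1) gives $\mathcal Tz(s,x,0)=\tilde\alpha(s)+\int_0^x\tilde\phi(s,y)dy$. Here, with $w=0$ and with $\psi^+$ in place of $\psi$,
$$\tilde\alpha(s)=p\int_0^\ell a_0\,dt+\int_{-p\ell}^0\max_\theta K(y,\theta)\,dy,\qquad \tilde\phi(s,y)=\max_\theta K(y,\theta).$$
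Both are nonnegative, nonincreasing in each variable, and nondecreasing in $\psi$. By (2.1), $\tilde\phi\le\gamma\psi^+$.

Let $z_n=\mathcal T^n0$, with data $\alpha_n,\phi_n,\psi_n$. We show by induction that $z_n$ is good, $\alpha_{n+1}\ge\alpha_n$ and $\phi_{n+1}\ge\phi_n$. This is clear for $n=0$. If it holds for $n$, then $\psi_{n+1}\ge\psi_n$. Hence $\phi_{n+1}\le\gamma\psi_n^+\le\gamma\psi_{n+1}^+$, so $z_{n+1}$ is good. Monotonicity in $\psi$ gives the two inequalities for $n+1$. By monotone convergence, $Z=\lim z_n$ is good.

By Step 2, every $A(P)$ has one element. So $\pi^-=\pi^+$ and $\Sigma=\emptyset$. Theorem 5.4 now gives (b).

*(c) implies (a).* Suppose (a) fails. Put $\mu(y)=\int_0^y\bar G$, and for $\alpha>0$ put
$$m_\alpha=\alpha G-\mu,\qquad M_\alpha(x)=\max_{[0,x]}m_\alpha.$$
We first find $\alpha>0$ and $0\le y_1<y_2<y_3$ with
$$M_\alpha(y_1)=M_\alpha(y_2)<M_\alpha(y_3). \tag{7.2}$$

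On $\{\bar G>0\}$ we can write $G=\Theta\circ\mu$, with $\Theta$ continuous and nondecreasing. If $\Theta$ were concave, $G$ would have the nonincreasing hazard rate $\Theta'\circ\mu$, and (a) would hold. So $\Theta$ differs from its concave envelope on some compact interval starting at $0$.

There are then $y'<y''$ such that the envelope is affine on $[\mu(y'),\mu(y'')]$, equals $\Theta$ at the ends, and exceeds it in between. Its slope is positive, since $\Theta$ is nondecreasing. Call the slope $1/\alpha_0$, and fix $y_2\in(y',y'')$. Then
$$m_{\alpha_0}(y_2)<m_{\alpha_0}(y')=m_{\alpha_0}(y'')=M_{\alpha_0}(y''),\qquad G(y_2)<G(y'').$$
For $\alpha$ slightly larger than $\alpha_0$ we have $m_\alpha(y_2)<m_\alpha(y')$ and $M_\alpha(y_2)<m_\alpha(y'')$. This gives (7.2), with $y_3=y''$ and with $y_1$ a maximizer of $m_\alpha$ on $[0,y_2]$.

Now take
$$c=1,\qquad T=3,\qquad p=\frac{\alpha}{1-e^{-1}},\qquad \lambda(u)=n(u-1)^+\ \text{ on }[0,3].$$
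For $s\ge2$, no claim can occur before $T$ from a state with $w=0$. Hence $V(s,x,0)=x+v(s)$, with $v(s)=p(1-e^{s-3})$, and
$$h(s,x,w)=p-x+\lambda(w)\,m_{v(s)}(x)\qquad(s\ge2).$$
Note that $v(2)=\alpha$. As $n\to\infty$, we have $\int_0^1a_1\,dt\to0$, and the measure $a_1(t)\lambda(1+t)dt$ on $[0,1]$ tends to the unit mass at $0$. Use constant paths for a lower bound and $\xi_t\le x+pt$ for an upper bound. This gives $Z(2,x,1)\to M_\alpha(x)$ for every $x$.

Consider $P=(2-\delta,x,1-\delta)$ with $0<\delta<1$. No claim occurs during $[0,\delta]$. Among paths with $\xi_{\delta-}=y$, the best choice on $[0,\delta)$ is the lowest one, namely $(y-p(\delta-t))^+$. So distinct maximizers over $[0,x+p\delta]$ of the continuous function
$$\Phi_n(y)=e^{-\delta}Z(2,y,1)-\int_0^\delta e^{-t}\big(y-p(\delta-t)\big)^+dt$$
give distinct elements of $A(P)$.

The last integral is strictly increasing in $y$ and at most $\delta y$. By (7.2), we can choose first a small $\delta<y_2/p$ and then a large $n$ such that
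$$\Phi_n(y_2)<\Phi_n(y_1)\le\max_{[0,y_2]}\Phi_n<\Phi_n(y_3).$$
Let $y^*$ be the first point after $y_2$ at which $\Phi_n$ equals $\max_{[0,y_2]}\Phi_n$. For $x=y^*-p\delta>0$ there are two maximizers. Thus $P\in\Sigma\cap\mathscr D$, and $V_s(P)$ does not exist. So (c) fails. $\square$

## 8. Future Work

The proof of uniqueness varies the horizon, so it does not apply when $T=\infty$. Unbounded intensities are not covered either. We do not know whether $\Sigma$ is always nowhere dense. The necessity part of Theorem 7.2 uses an intensity that vanishes on an interval. For a fixed positive intensity, Theorems 7.1 and 7.2 leave open the claim laws that have neither a log-convex tail nor the property $G(y)=o(y)$.
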